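# WalkSmooth: Optimal Certified Purification via Gaussian Noise and Local Posterior Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial purification aims to make any accurate classifier robust using only a model of the unlabeled data. *How much of the robustness that a task allows can purification recover?* We determine the worst-case loss of radius in dimension $d$, up to constant factors at any fixed small error level. It is

$$(d\log d)^{1/4}\ \text{ for }\ell_2,\qquad \sqrt{d\log d}\ \text{ for }\ell_1,\qquad \sqrt d\ \text{ for }\ell_\infty .$$

The upper bounds are certified and hold for every data distribution and every classifier. For $\ell_2$ they are attained by a purifier, WalkSmooth, that adds Gaussian noise and then runs a local Metropolis walk on the posterior. Diffusion pipelines with the standard certificate lose about $\sqrt d$ in the worst case, so they are polynomially suboptimal.

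Up to logarithms, the lower bounds cover every defense that knows the data distribution and makes polynomially many predictions in polylogarithmically many rounds. They persist for classifiers that are accurate under Gaussian noise of level $\sigma'$. For such a smoothed model, on a task that allows $\ell_2$ radius $R$, the best radius these defenses can guarantee is $\widetilde\Theta(\sigma'+R/d^{1/4})$. The results are information-theoretic.

## 1 Introduction

Randomized smoothing certifies a classifier by voting over noisy copies of its input [6]. Denoised smoothing removes the noise before classification, so that an off-the-shelf model can be used [15]. With a diffusion model as the denoiser, this gives strong certificates on image benchmarks [5, 16]. The purifier never sees a label, and one purifier serves every task on the same data.

Zhang, Chen, Zhang, Xiao and Li [18] proposed DiffSmooth, which follows purification by a second, *local* smoothing step and feeds the result to a noise-trained model. Their analysis bounds the distance between the purified and clean instances. Their experiments show that cheap additional predictions improve certified accuracy. They do not determine how far this approach can go. We ask:

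*(1) What radius can the best purifier guarantee, and does diffusion attain it? (2) How much can smoothed models and additional prediction steps add?*

Suppose that some classifier is accurate under attacks of radius $R$. We are given a different classifier, known only to be accurate on clean data. The *loss* of a defense is the ratio of $R$ to the radius it guarantees. We make the following contributions.

- **An optimal purifier.** Every data distribution has a certified purifier with $\ell_2$ loss $O((d\log d)^{1/4})$. In any norm, loss $O(\sqrt{d\log d})$ is possible. In both bounds, $d$ can be replaced by the doubling dimension of the data (Theorems 1 and 2).
- **Matching lower bounds.** The rates for $\ell_1$, $\ell_2$ and $\ell_\infty$ are sharp, including the logarithms. Using $q$ predictions in $t$ adaptive rounds, combined in any way, gains at most a factor $O(t^4\log^2q)$ (Theorem 3).
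- **Smoothed models.** In the worst case, purification improves on a model smoothed at level $\sigma'$ exactly when $R$ exceeds $d^{1/4}\sigma'$, up to logarithms.
- **Limits of existing designs.** The standard Gaussian certificate with $N$ samples can lose $\Omega(\sqrt{d/\log N})$, whatever denoiser is used (Theorem 4). An optimal purifier must sometimes move an instance much farther than the distance between the classes.

## 2 Related work

**Certified robustness.** The closest work is by Głuch and Urbanke [7]. They combine a black-box classifier with the unlabeled distribution by voting within the cells of a random partition. Their Theorem 2 has the same form as our Theorem 2, with $\ell_2$ loss $O(d)$. Ideal diffusion sampling gives $O(\sqrt d)$ by a routine argument, recalled in Section 4.1. We know of no earlier bound below $\sqrt d$ for arbitrary distributions.

The lower bounds of [3, 17] concern data-independent noise and $\ell_s$ attacks with $s>2$. Ours allow full knowledge of the distribution and include $\ell_2$. Efficient robust learning under Gaussian marginals is studied in [10].

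**Diffusion models for adversarial purification.** DiffPure [14] and DiffSmooth [18] bound the displacement caused by purification. DensePure [16] votes over samples from the denoising posterior. Cardoso, Le Corff and Pinot [4] give conditions under which classifier guidance improves the certificate. These works study particular pipelines, whereas we optimize over all purifiers.

**Tools.** The upper bound uses the entropy increments of a random walk [2, 9], Ball's Markov type inequality [1], and Lasry–Lions regularization [11]. The lower bound uses backdoor triggers [8] and a round-by-round hiding argument in the style of Nemirovski [13]. A fourth-root lower bound also appears in Euclidean Lipschitz extension [12]. The new steps in our upper bound are to choose the walk as its own worst-case attack, and to use the Gaussian observation to cancel its first-order motion.

## 3 Background

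**Notations.** Let $d\ge2$. We write $\|\cdot\|$ for the attack norm, $B(x,r)$ for its closed balls, and $|\cdot|$ for the Euclidean norm. Total variation distance is $\mathrm{TV}$. Throughout, $\varepsilon\sim\mathcal N(0,I)$, and $\gamma_u$ is the density of $u+\sigma\varepsilon$. The letter $C$ denotes absolute constants. Put

$$\Lambda_1(d)=\sqrt{d\log d},\qquad \Lambda_2(d)=(d\log d)^{1/4},\qquad \Lambda_\infty(d)=\sqrt d .$$

**Robust error.** A *task* is the law $P$ of an instance $X\in\mathbb R^d$ and a label $Y$ from a finite set. The law of $X$ is $p$. For a classifier $f$ and a possibly randomized classifier $g$, define

$$\mathrm{err}(f)=\Pr(f(X)\ne Y),\qquad \mathrm{err}_r(g)=\mathbb E\sup_{x'\in B(X,r)}\Pr\nolimits_g(g(x')\ne Y).$$

Classifiers are Borel, abstention counts as an error, and outer expectations are used if needed. Let $\mathrm{OPT}_R$ be the infimum of $\mathrm{err}_R(h)$ over deterministic classifiers $h$.

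**Purification.** A *purifier* is a Markov kernel $K$ on $\mathbb R^d$. It may depend on $p$ and $r$, but not on the labels or on $f$. The *purified classifier* $g_{K,f}$ outputs $y$ at $x$ if $K(x,f^{-1}(y))>1/2$, and abstains if there is no such $y$.

**Randomized smoothing.** The procedure of [6] evaluates a base classifier on $N$ samples of $x+\sigma\varepsilon$. It computes a Clopper–Pearson lower bound $\underline{p_A}$ for the probability of a selected class, with failure probability $\alpha\le1/e$. If $\underline{p_A}>1/2$, it certifies the radius $\sigma\Phi^{-1}(\underline{p_A})$, where $\Phi$ is the Gaussian distribution function. Since $\underline{p_A}\le\alpha^{1/N}\le1-1/(2N)$, this radius is at most $\sigma\sqrt{2\log N}$.

## 4 WalkSmooth: Purification by a Local Posterior Walk

We first explain the idea, then state the properties of the walk, and then derive the certificate. Complete proofs of all theorems are in Appendix A.

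### 4.1 Motivation

A purifier should preserve $p$, since $f$ is accurate only there. It should send nearby inputs to nearly the same distribution, and it should rarely change the label.

Ideal diffusion purification samples the posterior of $X$ given $Z=X+\sigma\varepsilon$. This has the first two properties when $\sigma$ is a large multiple of $r$. It moves the instance by $O(\sigma\sqrt d)$, so it has the third when $R\gg r\sqrt d$.

A full posterior sample forgets more than is needed, because it can jump between regions that no sequence of small attacks connects. We instead explore the posterior by steps of length $O(r)$. With suitable steps, the attack is forgotten after $T\approx d\log d$ of them.

To track the label, consider a smooth function that changes from $0$ to $1$ over distance $R$. A reversible walk changes it by about $\sqrt T\,r/R$. Conditioning on $Z$ keeps the first-order terms from accumulating, which leaves $\sqrt T\,(r/R)^2$. This is small once $R\gg T^{1/4}r$.

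### 4.2 Properties of the Local Posterior Walk

Let $\mu$ be a positive probability vector on a finite set $V\subset\mathbb R^d$, and let $\rho>0$. Let $\Omega$ be the set of symmetric nonnegative matrices $\omega$ on $V$ that have row sums $\mu$ and vanish when $\|u-v\|>\rho$. For $\omega\in\Omega$ and $z\in\mathbb R^d$, define the Metropolis matrix

$$P_z(u,v)=\frac{\omega(u,v)}{\mu(u)}\min\Big\{1,\frac{\gamma_v(z)}{\gamma_u(z)}\Big\}\qquad(v\ne u),$$

with the remaining mass on the diagonal. Set

$$\bar P_z=\frac1T\sum_{n=0}^{T-1}P_z^n,\qquad M_\omega(u,\cdot)=\int\gamma_u(z)\,\bar P_z(u,\cdot)\,dz. \tag{1}$$

**Theorem 1.** *Let $m\ge2$ and $0<\tau\le1/20$. Suppose that $\#(V\cap B(v,\rho T))\le(9T)^m$ for all $v\in V$ and all integers $T\ge1$. Let $R_0=C\tau^{-4}\Lambda\rho$, where $\Lambda=\Lambda_2(m)$ for $\ell_2$, $\Lambda=\Lambda_\infty(d)$ for $\ell_\infty$, and $\Lambda=\Lambda_1(m)$ for an arbitrary norm. There are a stochastic matrix $M$ on $V$ and a set $G\subset V$ with $\mu(G)\ge1-\tau$ such that:*

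*(a) The matrix $\mu(u)M(u,v)$ is symmetric and positive semidefinite.*

*(b) $\mathrm{TV}(M(u,\cdot),M(v,\cdot))\le\tau$ for all $u,v\in G$ with $\|u-v\|\le\rho$.*

*(c) Let $U\sim\mu$ and $W\sim M(U,\cdot)$. For any subsets $V_y\subset V$ at mutual distance at least $R_0$,*

$$\Pr(U\in V_y\text{ and }W\in V_{y'}\text{ for some }y\ne y')\le\tau^2 .$$

*For $\ell_2$, the matrix $M$ has the form (1), with $\sigma=\rho/\tau^2$ and $T\le C\tau^{-5}m\log m$.*

*Proof (sketch).* The walk gains entropy at most $m\log(9T)$ in $T$ steps, so it forgets a typical first step. A fixed-point argument chooses $\omega$ to be the hardest coupling for its own walk to forget, which gives (b). For (c), we take a smooth function separating the sets and apply the Markov type inequality to its tangent plane, evaluated at $z$. ∎

**Remark.** Property (c) does not assert that $W$ is close to $U$. The walk may travel much farther than $R_0$, yet it rarely crosses any fixed gap of width $R_0$.

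### 4.3 Certifying Off-the-Shelf Models with WalkSmooth

Fix $r>0$ and $\delta\in(0,1)$, and put $\tau=\delta/20$ and $\rho=4r$. Choose a compact set $S\subset\operatorname{supp}p$ with $p(S)\ge1-\tau$. Let $V$ be a maximal subset of $S$ with pairwise distances greater than $r$.

Write $[x]$ for the point of $V$ nearest to $x$. All ties are broken by a fixed order. Let $\mu$ be the law of $[X]$, which is positive because $V\subset\operatorname{supp}p$. Comparing volumes gives $\#(V\cap B(v,\rho T))\le(1+8T)^d$, so Theorem 1 applies with $m=d$. It supplies $M$ and $G$.

> **Algorithm 1.** WalkSmooth$(x)$
> 1. Let $u$ be the point of $G$ nearest to $x$.
> 2. Draw $W\sim M(u,\cdot)$. For $\ell_2$: draw $z=u+\sigma\varepsilon$ and a uniform $n\in\{0,\dots,T-1\}$, and take $n$ steps of $P_z$ from $u$.
> 3. Return a sample of $X\sim p$ conditioned on $[X]=W$.

**Theorem 2.** *Let $p$ be any distribution on $\mathbb R^d$, and let $K$ be the purifier of Algorithm 1. Put $\lambda=C\delta^{-4}\Lambda_s(d)$ for the norm $\ell_s$, $s\in\{1,2,\infty\}$, and $\lambda=C\delta^{-4}\Lambda_1(d)$ for an arbitrary norm. For every task with marginal $p$ and every classifier $f$, the following hold.*

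*(i) If $\operatorname{dist}(x,G)\le r$ and $K(x,f^{-1}(y))>1/2+\tau$, then $g_{K,f}\equiv y$ on $B(x,r)$.*

*(ii) The pair $(X,Y)$ satisfies this certificate except with probability at most $2\,\mathrm{err}(f)+2\,\mathrm{OPT}_{\lambda r}+\delta$. In particular,*

$$\mathrm{err}_r(g_{K,f})\le2\,\mathrm{err}(f)+2\,\mathrm{OPT}_{\lambda r}+\delta. \tag{2}$$

*(iii) The bound (2) also holds for the majority vote over $O(\delta^{-2}\log(2/\delta))$ purified samples.*

*Proof (sketch).* Property (b) gives the certificate. By (c), a vote can fail only if the purifier often lands on points that are misclassified or lie near another class. By (a), those points spoil at most about their own mass of other points. ∎

**Remark.** The certificate is checked with one distance computation and a binomial confidence bound. The proof shows that it holds with slack $\tau$, so the number of samples does not depend on $d$.

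Suppose that $\operatorname{supp}p$ has doubling dimension at most $m_0\ge1$. Then $\#(V\cap B(v,\rho T))\le(16T)^{m_0}$, so we may take $m=2m_0$. The $\ell_2$ loss becomes $C\delta^{-4}\Lambda_2(2m_0)$ in any ambient dimension.

## 5 Optimality

### 5.1 Setup

A *$(t,q)$-defense* $\mathcal A$ is a randomized algorithm that knows $p$, receives an input, queries $f$, and outputs a label. Whatever answers it receives, it makes at most $q$ queries in at most $t$ batches. Each batch may depend on earlier answers, and computation is unrestricted.

Such a defense has unlimited use of an exact diffusion model. The pipelines of [5, 16, 18], including the nested vote of DiffSmooth, have $t=1$. So does the vote in Theorem 2(iii).

### 5.2 Main Results

**Theorem 3.** *For each $\delta\in(0,1/2)$ there is $c_\delta>0$ with the following property. Consider the norm $\ell_s$, $s\in\{1,2,\infty\}$. Let $L,q\ge2$, $1\le t\le q$ and $r>0$, and suppose that*

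$$\lambda:=\frac{c_\delta\,\Lambda_s(d)}{t^4\log^2q}\ge1 .$$

*There is a distribution $p$ on $\mathbb R^d$ such that, for every $(t,q)$-defense $\mathcal A$, some $L$-class task with marginal $p$ and some classifier $f$ satisfy*

$$\mathrm{err}(f)+\mathrm{OPT}_{\lambda r}\le\delta,\qquad \mathrm{err}_r(\mathcal A^f)\ge1-\frac1L-\delta .$$

*For $s=2$, with $d^{1/4}$ in place of $\Lambda_2(d)$, one can also require $\Pr(f(X+\sigma'\varepsilon)\ne Y)\le\delta$ for any prescribed $\sigma'\le c_\delta r/(t^4\log^2q)$.*

*Proof (sketch).* The data form an embedded hypercube, cut into wide random cells with independent labels. The classifier is correct except on a rare backdoor, which the attacker activates by changing a few coordinates. Queries close to the input keep the backdoor active, and distant queries miss the input's cell. The defense therefore never sees the correct label. Nesting the construction handles $t$ rounds. ∎

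**Sharpness.** For fixed $\delta\le1/10$, Theorems 2(iii) and 3 match up to constants. The lower bound also covers the exact vote $g_{K,f}$ of any purifier. Classifying a single sample from $K$ has at least half the robust accuracy of $g_{K,f}$. Taking $t=1$ and $q=2$ therefore bounds the robust accuracy of $g_{K,f}$ by $2/L+2\delta$.

**Smoothed models.** Suppose that $\mathrm{OPT}_R$ is small in $\ell_2$, and that $f$ is accurate both on clean inputs and under noise of level $\sigma'$. By Markov's inequality, plain randomized smoothing certifies radius $\sigma'$ at most points. Theorem 2 certifies a radius of order $R/\Lambda_2(d)$. Theorem 3 shows that no $(t,q)$-defense guarantees more than

$$O\big(t^4\log^2q\cdot(\sigma'+R/d^{1/4})\big).$$

These bounds agree up to logarithms when $q$ is polynomial and $t$ is polylogarithmic in $d$.

### 5.3 Ablation studies

**Keeping the standard certificate.** The next bound follows from a standard random-coding argument, and we include it for comparison. The base classifier may contain any denoiser and any local smoothing, and it may know the labels.

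**Theorem 4.** *For all $d$, $L$ and $R$, there is an $L$-class task with $\mathrm{OPT}_R=0$ in $\ell_2$ such that the following holds. For every $\sigma$ and every base classifier, the procedure of [6] has expected certified accuracy at most $2/L+2e^{-d/5}+\alpha$ at all radii above $8R\sqrt{2\log N/d}$.*

*Proof (sketch).* Label a dense packing at random. Noise of level $8R/\sqrt d$ erases the labels, and smaller noise cannot certify the stated radius. ∎

**Keeping the output near the input.** Let $p$ be uniform on $\{0,1\}^d$, with constant label $2$. Suppose that a purifier keeps every cube point within Euclidean distance $\sqrt d/4$ with probability at least $2/3$. Rounding such an output changes at most $d/4$ coordinates of the input.

Let $f$ round its argument to the cube, output $1$ on the trigger $E_1$ of Appendix A.3 with $t=1$ and $q=2$, and output $2$ elsewhere. By Hoeffding's inequality, these rounded outputs almost always keep the trigger active. The vote then fails on most inputs under an attack of radius $O_\delta(1)$.

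A successful purifier must therefore move some points by $\Omega(r\sqrt d)$. Bounded-neighborhood arguments of the kind used in [14, 18] cannot establish a loss below $\sqrt d$.

## 6 Conclusion

The worst-case loss of purification is $(d\log d)^{1/4}$ for $\ell_2$ attacks, $\sqrt{d\log d}$ for $\ell_1$, and $\sqrt d$ for $\ell_\infty$. Gaussian noise combined with local smoothing attains the Euclidean rate when the smoothing follows the posterior along worst-case attack directions.

Our construction assumes exact knowledge of $p$, and $V$ can be exponentially large. We do not claim that it can be learned efficiently, and we have not optimized the dependence on $\delta$. The lower bound leaves open whether polynomially many fully sequential predictions can do better.

## A Theorems and Proofs

### A.1 Proof of Theorem 1

Steps 1–5 treat $\ell_2$. Set

$$\sigma=\rho/\tau^2,\qquad a=16m/\tau^4,\qquad T=\lceil2a\log(9a)\rceil,\qquad H=m\log(9T).$$

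Since $T\le9a^2$, we have $T\ge a\log(9T)=16H/\tau^4$. Also $T\le C\tau^{-5}m\log m$.

**Step 1: reversibility.** Fix $\omega\in\Omega$. Draw $U_0\sim\mu$ and $Z=U_0+\sigma\varepsilon$, and generate $U_1,U_2,\dots$ with $P_Z$. For $u\ne v$, the joint density of $(U_0,U_1,Z)$ at $(u,v,z)$ is

$$\omega(u,v)\min\{\gamma_u(z),\gamma_v(z)\}. \tag{3}$$

This is symmetric in $u,v$. Given $Z=z$, the chain is therefore stationary and reversible for the posterior $\mu_z(u)\propto\mu(u)\gamma_u(z)$.

We have $\mu(u)M_\omega(u,v)=\mathbb E[\mu_Z(u)\bar P_Z(u,v)]$. The eigenvalues $\theta$ of $P_z$ lie in $[-1,1]$, where $\sum_{n<T}\theta^n\ge0$. Thus (a) holds for every $M_\omega$.

**Step 2: the walk forgets its own steps.** Condition on $Z=z$, and let $H_n$ be the conditional entropy of $U_n$ given $U_0$. Then $H_0=0$. Also $H_T\le H$, because $U_T\in B(U_0,\rho T)$. By stationarity,

$$\mathbb E\,\mathrm{KL}\big(P_z^n(U_1,\cdot)\,\|\,P_z^{n+1}(U_0,\cdot)\big)=\mathbb E\log\frac{P_z^n(U_1,U_{n+1})}{P_z^{n+1}(U_0,U_{n+1})}=H_{n+1}-H_n .$$

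Average over $n<T$ and apply the inequalities of Pinsker and Jensen. Corresponding rows of $\bar P_z$ and $\bar P_zP_z$ differ by at most $1/T$ in total variation. Hence

$$\mathbb E\,\mathrm{TV}\big(\bar P_z(U_0,\cdot),\bar P_z(U_1,\cdot)\big)\le\sqrt{\frac H{2T}}+\frac1T\le\frac{\tau^2}2 .$$

Splitting off the common part of $\gamma_u$ and $\gamma_v$ in (1) gives

$$\mathrm{TV}(M_\omega(u,\cdot),M_\omega(v,\cdot))\le\mathrm{TV}(\gamma_u,\gamma_v)+\int\min\{\gamma_u,\gamma_v\}\,\mathrm{TV}(\bar P_z(u,\cdot),\bar P_z(v,\cdot))\,dz .$$

Call the left side $J_\omega(u,v)$. Pinsker's inequality gives $\mathrm{TV}(\gamma_u,\gamma_v)\le|u-v|/(2\sigma)$. Summing against $\omega$ and using (3), we obtain

$$\langle\omega,J_\omega\rangle:=\sum_{u,v}\omega(u,v)J_\omega(u,v)\le\tau^2 . \tag{4}$$

**Step 3: choosing the steps.** The set $\Omega$ is compact and convex, and it contains $\operatorname{diag}(\mu)$. The map $\omega\mapsto J_\omega$ is continuous. By Brouwer's theorem, the map sending $\omega$ to the Euclidean projection of $\omega+J_\omega$ onto $\Omega$ has a fixed point $\omega^*$. The optimality condition for the projection, together with (4), gives

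$$\langle\omega,J_{\omega^*}\rangle\le\langle\omega^*,J_{\omega^*}\rangle\le\tau^2\qquad\text{for all }\omega\in\Omega. \tag{5}$$

Put $M=M_{\omega^*}$. Call a pair $(u,v)$ *bad* if $\|u-v\|\le\rho$ and $J_{\omega^*}(u,v)>\tau$. Among symmetric nonnegative matrices supported on bad pairs, with row sums at most $\mu$, choose $\omega'$ of largest total mass. Let $G$ be the set of $u$ whose row sum is less than $\mu(u)$.

No bad pair has both ends in $G$, since its entry could then be increased. This is (b). Filling the diagonal of $\omega'$ gives an element of $\Omega$. By (5),

$$\tau\,\mu(V\setminus G)\le\tau\sum_{u,v}\omega'(u,v)\le\tau^2 ,$$

so $\mu(G)\ge1-\tau$.

**Step 4: a smooth separator.** Let $F_0,F_1$ be nonempty sets at distance at least $R_0$. We construct $\phi:\mathbb R^d\to[0,1]$, equal to $0$ on $F_0$ and $1$ on $F_1$, with

$$|\nabla\phi|\le2/R_0,\qquad \operatorname{Lip}(\nabla\phi)\le4/R_0^2. \tag{6}$$

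By scaling, assume $R_0=1$. Following [11], put

$$\psi(z)=\min\{1,\operatorname{dist}(z,F_0)^2\},\qquad \phi(x)=\sup_z\big[\psi(z)-2|x-z|^2\big].$$

The range and the values on $F_0$ and $F_1$ are as required. The function $\phi(x)+2|x|^2$ is a supremum of affine functions, so it is convex. The function $\psi(z)-|z|^2$ is an infimum of concave functions. Therefore

$$\phi(x)-2|x|^2=\sup_z\big[\psi(z)-|z|^2-|z-2x|^2\big]$$

is a partial supremum of a jointly concave function, so it is concave.

Every mollification of $\phi$ thus has Hessian between $-4I$ and $4I$. Passing to the limit, $\nabla\phi$ exists and is $4$-Lipschitz. Taylor's inequality at the points $x\pm\nabla\phi(x)/4$ shows that $\phi$ differs there by at least $|\nabla\phi(x)|^2/4$. Hence $|\nabla\phi|\le2$.

**Step 5: the walk rarely crosses a gap.** Define

$$\phi_z(u)=\phi(u)+\langle\nabla\phi(u),z-u\rangle .$$

By Step 1, $(U_n,Z)$ has the same law as $(U_0,Z)$. So $Z-U_n$ is distributed as $\sigma\varepsilon$ and is independent of $U_n$. This gives, for every $n$,

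$$\|\phi_Z(U_n)-\phi(U_n)\|_{L^2}\le2\sigma/R_0. \tag{7}$$

For $|u-v|\le\rho$, write

$$\phi_z(v)-\phi_z(u)=\big[\phi(v)+\langle\nabla\phi(v),u-v\rangle-\phi(u)\big]+\langle\nabla\phi(v)-\nabla\phi(u),z-u\rangle .$$

By (6), the bracket is at most $2\rho^2/R_0^2$ in absolute value. Under $z\sim\gamma_u$, the last term is centered with variance at most $16\rho^2\sigma^2/R_0^4$. Bound the minimum in (3) by $\gamma_u$ and use $\rho\le\sigma$ to get

$$\mathbb E(\phi_Z(U_1)-\phi_Z(U_0))^2\le20\rho^2\sigma^2/R_0^4 .$$

For $\theta\in[-1,1]$ we have $1-\theta^n\le n(1-\theta)$. The spectral theorem in $L^2(\mu_z)$ then gives Ball's inequality:

$$\mathbb E\big[(\phi_z(U_n)-\phi_z(U_0))^2\mid Z=z\big]=2\langle\phi_z,(I-P_z^n)\phi_z\rangle_{\mu_z}\le2n\langle\phi_z,(I-P_z)\phi_z\rangle_{\mu_z}.$$

Average over $Z$ and apply (7) at both ends. For all $n<T$,

$$\|\phi(U_n)-\phi(U_0)\|_{L^2}\le\frac{4\sigma}{R_0}+\frac{5\rho\sigma\sqrt T}{R_0^2}\le\frac\tau2, \tag{8}$$

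provided the constant in $R_0=C\tau^{-4}(m\log m)^{1/4}\rho$ is large enough.

The pair $(U,W)$ is distributed as $(U_0,U_n)$ with $n$ uniform. So it has one end in $F_0$ and the other in $F_1$ with probability at most $\tau^2/4$. This is trivially true if either set is empty. Now assign each $V_y$ to $F_0$ or $F_1$ by an independent fair coin. Any two of the sets are separated with probability $1/2$, and (c) follows.

**Arbitrary norms.** Replace all the $\gamma_u$ by one fixed positive density, so that every proposal is accepted. Steps 1–3 remain valid. Take $\phi=\min\{1,\operatorname{dist}(\cdot,F_0)/R_0\}$ and apply Ball's inequality to $\phi$ itself. The left side of (8) is at most $\rho\sqrt T/R_0$, which is at most $\tau/2$ for $R_0=C\tau^{-4}\Lambda_1(m)\rho$.

**The $\ell_\infty$ norm.** Here a full posterior sample suffices. Let $b=2\rho\sqrt d/\tau$. Add noise with independent coordinates of density $b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$, and draw $W$ from the posterior under $\mu$. Then $U$ and $W$ are conditionally independent and identically distributed, which gives (a). Also $\|U-W\|_\infty\le2b<R_0$, which gives (c).

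The square root $\Psi$ of the noise density satisfies $\|\partial_e\Psi\|_{L^2}=\pi|e|/(2b)$ for every vector $e$. By Cauchy–Schwarz, a shift by $e$ changes the noise law in total variation by at most $\|\Psi-\Psi(\cdot-e)\|_{L^2}\le\pi|e|/(2b)$. This is at most $\tau$ when $\|e\|_\infty\le\rho$, so (b) holds with $G=V$. ∎

### A.2 Proof of Theorem 2

Suppose that $\operatorname{dist}(x,G)\le r$ and $x'\in B(x,r)$. Then $\operatorname{dist}(x',G)\le2r$, so the points of $G$ nearest to $x$ and $x'$ are within $4r=\rho$ of each other. Property (b) gives

$$\mathrm{TV}(K(x,\cdot),K(x',\cdot))\le\tau. \tag{9}$$

This proves (i).

Choose the constant in $\lambda$ so that $\lambda r\ge R_0+r$. Take a deterministic $h$ with $\mathrm{err}_{\lambda r}(h)\le\mathrm{OPT}_{\lambda r}+\tau$. The sets

$$V_y=\{v\in V:h\equiv y\text{ on }B(v,R_0)\}$$

are at mutual distance at least $R_0$. Let $\mathcal B$ be the set of pairs $(x,y)$ with $[x]\notin V_y$ or $f(x)\ne y$. If $x\in S$ and $h\equiv y$ on $B(x,\lambda r)$, then $[x]\in V_y$. Hence

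$$P(\mathcal B)\le\mathrm{err}(f)+\mathrm{OPT}_{\lambda r}+2\tau .$$

Draw $\xi=(X,Y)\sim P$ and $W\sim M([X],\cdot)$. Then draw $\hat\xi=(\hat X,\hat Y)$ from $P$ conditioned on $[\hat X]=W$. By (a), the pair $(\xi,\hat\xi)$ is exchangeable, and $\mathbb E\,\psi(\xi)\psi(\hat\xi)\ge0$ for every bounded $\psi$. Define

$$\mathcal H=\{\xi\notin\mathcal B:\Pr(\hat\xi\in\mathcal B\mid\xi)\ge1/2-3\tau\},\qquad a=\Pr(\xi\in\mathcal H,\ \hat\xi\in\mathcal B).$$

Then $a\ge(1/2-3\tau)P(\mathcal H)$. Taking $\psi=1_{\mathcal H}-1_{\mathcal B}$ yields

$$0\le(P(\mathcal H)-a)+(P(\mathcal B)-a)-2a\le P(\mathcal B)-P(\mathcal H)+12\tau .$$

Let $\mathcal C$ be the crossing event of (c), with $U=[X]$. By Markov's inequality, $\Pr(\mathcal C\mid\xi)>\tau$ has probability at most $\tau$. Discard these $\xi$, the sets $\mathcal B$ and $\mathcal H$, and the events $X\notin S$ and $[X]\notin G$. The discarded mass is at most

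$$2P(\mathcal B)+15\tau\le2\,\mathrm{err}(f)+2\,\mathrm{OPT}_{\lambda r}+19\tau .$$

For each remaining $\xi$, we have $\operatorname{dist}(X,G)\le r$, and $\hat X$ has conditional law $K(X,\cdot)$. If $\hat\xi\notin\mathcal B$ and $\mathcal C$ fails, then $f(\hat X)=\hat Y=Y$. Therefore $K(X,f^{-1}(Y))\ge1/2+2\tau$, which proves (ii).

By (9), the correct label has probability at least $1/2+\tau$ throughout $B(X,r)$. By Hoeffding's inequality, a vote over $\lceil\log(1/\tau)/(2\tau^2)\rceil$ samples fails with probability at most $\tau$. Since $20\tau=\delta$, this proves (iii). ∎

### A.3 Proof of Theorem 3

Write $|e|_0$ for the number of nonzero coordinates of $e$.

**Lemma 5.** *For large $d$ and $s\in\{1,2,\infty\}$, there are an integer $D$, a matrix $A\in\mathbb R^{d\times D}$ and a random vector $w\in\{\pm1\}^D$ as follows. The matrix is injective on $\{0,1\}^D$, and its columns have $\ell_s$ norm at most $17$. Put $\Gamma=D^{1/4}$ if $s=2$, and $\Gamma=\sqrt D$ otherwise. Then $\Gamma\ge\Lambda_s(d)/C$, and for all $e\in\{0,\pm1\}^D$:*

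*(i) If $|e|_0\ge D/4$, then $\Pr(|\langle w,e\rangle|\ge\sqrt D/4)\ge1/8$.*

*(ii) If $0<\kappa\le1$ and $|\langle w,e\rangle|\ge\kappa\sqrt D$ for some possible value of $w$, then $\|Ae\|_s\ge\kappa\Gamma$.*

*For $s=2$, properties (i) and (ii) also hold with $D=d$, $A=I$ and $w$ uniform.*

*Proof.* Let $n=|e|_0$. For uniform $w$, the sum $\langle w,e\rangle$ has second moment $n$ and fourth moment at most $3n^2$. The Paley–Zygmund inequality gives (i) with $3/16$ in place of $1/8$.

For $s=\infty$, take $D=\lfloor d/150\rfloor$. Stack the identity on $d-D$ independent uniform sign rows, and let $w$ be a uniformly chosen one of these sign rows. By Hoeffding's inequality, (i) fails for some $e$ with probability at most $3^De^{-149D/128}<1$. Fix rows for which it holds. Property (ii) is immediate.

For $s\in\{1,2\}$, take $w$ uniform. Since $|\langle w,e\rangle|\le n$, property (ii) follows from

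$$\|Ae\|_s^s\ge\min\{n,\sqrt D\}. \tag{10}$$

The identity matrix satisfies (10). To gain the logarithm, put $d_1=\lfloor d/2\rfloor$, $j=\lfloor\frac1{20}\log_2d\rfloor$ and $D=jd_1$. We stack two $d_1\times D$ matrices, adding a zero row if $d$ is odd.

The first matrix maps each of $d_1$ blocks of $j$ coordinates to $\sum_{i=1}^j2^{-i}e_i$. A nonzero block gives a value of size at least $2^{-j}\ge d^{-1/20}$. This proves injectivity. It also gives $\|Ae\|_s^s\ge nd^{-1/10}/j$, which exceeds $\sqrt D$ when $n\ge d^{2/3}$ and $d$ is large.

Each column of the second matrix is a sum of $16$ independent uniform basis vectors of $\mathbb R^{d_1}$. Fix $n\le d^{2/3}$ columns. At least $4n$ of their $16n$ draws repeat an earlier draw with probability at most $2^{16n}(16n/d_1)^{4n}$. A union bound over all such sets of columns gives

$$\sum_{n\ge1}\big(2^{16}D\,(16d^{2/3}/d_1)^4\big)^n<1$$

for large $d$. Fix a matrix for which none of these events occurs. Any $n\le d^{2/3}$ columns then hit at least $8n$ rows exactly once, so $\|Ae\|_s^s\ge8n$. This proves (10). ∎

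**Parameters.** Put

$$\beta=\frac{\delta^2}8,\quad \eta=\frac1{8t+4},\quad b=\Big\lceil8\log\frac q\beta\Big\rceil,\quad k=\Big\lceil\eta^{-2}\log\frac q\beta\Big\rceil,\quad \kappa=\frac\beta{8tb},\quad \Delta=\frac{\sqrt D}4 .$$

Since $t\le q$,

$$(7/8)^b\le\beta/q,\qquad te^{-2k\eta^2}\le\beta/q. \tag{11}$$

By scaling, assume $r=17tk$, and put $R=\kappa\Gamma/3$. The ratio $\kappa/r$ is at least $1/(t^4\log^2q)$ times a positive constant depending only on $\delta$. So for small $c_\delta$ we have $\lambda r\le R$, and in the smoothed case $\sigma'\le\kappa$. The assumption $\lambda\ge1$ then ensures that $d$ is large and that $tk\le\kappa\sqrt D$.

Let $U$ be uniform on $\{0,1\}^D$, and let $p$ be the law of $AU$. We extend functions on the cube to $\mathbb R^d$ by evaluating them at the nearest embedded cube point. Thus we may assume that all queries are cube points.

**Random labels.** A *test* is a map $v\mapsto\lfloor(\langle w,v\rangle+\zeta)/\Delta\rfloor$, with $w$ as in Lemma 5 and $\zeta$ uniform on $[0,\Delta)$. Form a tree of depth $t$ in which the children of each internal node are indexed by $\mathbb Z^b$. Each internal node has $b$ independent tests, whose values route a point to a child. The leaves have independent uniform labels in $\{1,\dots,L\}$. Let $h(v)$ be the label of the leaf reached by $v$, and set $Y=h(U)$.

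Call $u$ *padded* if $\langle w,u\rangle+\zeta$ is farther than $\kappa\sqrt D$ from $\Delta\mathbb Z$ for all $tb$ tests on its path. A fixed $u$ fails to be padded with probability at most $8\kappa tb=\beta$.

If $u$ is padded and $v$ reaches another leaf, then $|\langle w,u-v\rangle|>\kappa\sqrt D$ for some test. Hence

$$\|Au-Av\|_s\ge3R,\qquad |u-v|_0>tk. \tag{12}$$

The embedded cube point nearest to any $x\in B(Au,R)$ is within $2R$ of $Au$. So the extension of $h$ is constant on this ball, and $\mathbb E\,\mathrm{OPT}_R\le\beta$.

**The classifier.** Independently, draw a uniform $a\in\{0,1\}^D$ and lists $S_1,\dots,S_t$, each consisting of $k$ independent uniform coordinates. Put $\theta_i=1/2+2i\eta$, so that $\theta_t+\eta=3/4$. The *trigger* $E_i$ is the set of $v$ that agree with $a$ on at least a fraction $\theta_i$ of $S_i$. Let $f=1$ on $\bigcup_iE_i$ and $f=h$ elsewhere.

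If $U\in E_i$, then either $U$ agrees with $a$ on at least a fraction $1/2+\eta$ of all coordinates, or $S_i$ overestimates this fraction by at least $\eta$. Hoeffding's inequality and $k\le D$ give

$$\mathbb E\,\mathrm{err}(f)\le\Pr\Big(U\in\bigcup_iE_i\Big)\le2te^{-2k\eta^2}\le\beta .$$

**The attack.** Obtain $U'$ by overwriting $U$ with $a$ on all the lists. Then $\|AU-AU'\|_s\le17tk=r$. By (12), $h(U')=Y$ except with probability $\beta$.

The point $U'$ is uniform and independent of the lists and the tree. The triggers do not change if $a$ is replaced by $U'$ in their definition. Condition on $U'=u'$ and on the coins of the defense. The lists and the tree keep their original law, and they determine $f$.

**Hiding the label.** Let $\nu_0,\dots,\nu_t$ be the path of $u'$ in the tree. Let $\mathcal F_i$ record $S_1,\dots,S_i$, the node $\nu_i$, and all tests and labels outside the subtree rooted at $\nu_i$. These $\sigma$-fields increase with $i$. Given $\mathcal F_i$, the later lists and that subtree keep their original law.

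Let $\operatorname{agr}(v)$ be the fraction of coordinates on which $v$ agrees with $u'$. Set $f_i(v)=1$ if any of the following holds:

- $\operatorname{agr}(v)\ge\theta_i+\eta$;
- $v\in E_1\cup\dots\cup E_i$;
- $v$ reaches $\nu_i$.

Otherwise set $f_i(v)=h(v)$. The function $f_i$ is $\mathcal F_i$-measurable.

Run the defense with batch $i$ answered by $f_i$. Its queries in batch $i$ are then $\mathcal F_{i-1}$-measurable. Condition on $\mathcal F_{i-1}$ and consider one such query $v$.

If $\operatorname{agr}(v)\ge\theta_i+\eta$, then $f_i(v)\ne f(v)$ requires $v\notin E_i$. This has probability at most $e^{-2k\eta^2}$.

Otherwise, $f_i(v)\ne f(v)$ requires that $v\in E_j$ for some $j>i$, or that $v$ reaches $\nu_i$. The first event has probability at most $te^{-2k\eta^2}$, since $\theta_j\ge\theta_i+2\eta$. For the second, all $b$ tests at $\nu_{i-1}$ must agree on $v$ and $u'$. Since $|v-u'|_0\ge D/4$, Lemma 5(i) bounds this probability by $(7/8)^b$.

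By (11), each query is answered differently from $f$ with conditional probability at most $2\beta/q$. So this run coincides with the true run except with probability $2\beta$. Its output is $\mathcal F_t$-measurable, while $h(u')$ is uniform given $\mathcal F_t$. Removing the conditioning, we obtain

$$\Pr(\mathcal A^f(AU')=Y)\le1/L+3\beta. \tag{13}$$

**Smoothed models.** In this case use $A=I$ and $D=d$. The cube point $\tilde U$ nearest to $U+\sigma'\varepsilon$ is uniform. By Chebyshev's inequality, it differs from $U$ in each coordinate with probability at most $4\sigma'^2$. Each test on the path of $U$ therefore separates $U$ from $\tilde U$ with probability at most

$$\mathbb E|\langle w,U-\tilde U\rangle|/\Delta\le2\sigma'\sqrt D/\Delta=8\sigma'.$$

Adding the probability that $\tilde U$ lies in a trigger, the expected error of $f$ under noise is at most $8tb\sigma'+\beta\le2\beta$.

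**Fixing an instance.** Let $\Sigma$ be $\mathrm{err}(f)+\mathrm{OPT}_R$, plus the error under noise in the smoothed case. Then $\mathbb E\Sigma\le4\beta$, so $\Sigma\le\delta$ with probability at least $1-\delta/2$. Suppose that every such instance had accuracy above $1/L+\delta$ under the attack. The mean accuracy would then be at least $1/L+\delta/2$. This contradicts (13), because $3\beta<\delta/2$. ∎

### A.4 Proof of Theorem 4

Let $x_1,\dots,x_n$ be a maximal subset of $B(0,4R)$ with pairwise distances greater than $2R$. The balls of radius $2R$ around these points cover $B(0,4R)$, so $n\ge2^d$. Give the points equal mass and independent uniform labels $y_i$. Every labeling has $\mathrm{OPT}_R=0$.

At noise level $\sigma_0=8R/\sqrt d$, the best accuracy of a base classifier is

$$\int\max_y\frac1n\sum_i1_{y_i=y}\,\gamma_{x_i}\le\frac1L+\frac1n\int\Big[\sum_y\Big(\sum_i\big(1_{y_i=y}-\tfrac1L\big)\gamma_{x_i}\Big)^2\Big]^{1/2}.$$

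We have $\int\gamma_{x_i}^2/\gamma_0=e^{|x_i|^2/\sigma_0^2}\le e^{d/4}$. By the inequalities of Jensen and Cauchy–Schwarz, the last term above has expectation at most

$$\frac1n\int\Big(\sum_i\gamma_{x_i}^2\Big)^{1/2}\le\frac1n\Big(\sum_i\int\frac{\gamma_{x_i}^2}{\gamma_0}\Big)^{1/2}\le2^{-d/2}e^{d/8}\le e^{-d/5}.$$

Fix a labeling for which that term is at most $e^{-d/5}$. Adding noise cannot improve the best accuracy, so it is at most $1/L+e^{-d/5}$ for all $\sigma\ge\sigma_0$.

By Markov's inequality, the correct label then has probability above $1/2$ on at most a fraction $2/L+2e^{-d/5}$ of the points. Any other point is certified with the correct label with probability at most $\alpha$. If instead $\sigma<\sigma_0$, no certificate exceeds $\sigma_0\sqrt{2\log N}$. ∎
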